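# Learning Rational Functions by Mirroring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boiret, Lemay and Niehren proved that rational functions with a known domain are learnable from polynomial time and data, when represented by transducers with look-ahead in diagonal-minimal normal form. We give a simpler and self-contained proof, for the same normal form. The procedure that builds the look-ahead also builds the transducer when it is run on the mirror image of the sample. A single lemma on samples therefore serves for both machines.

## 1 Introduction

In Gold's model of learning from polynomial time and data [9,11], every target must have a small characteristic sample, and an efficient learner must return the target on all samples that contain it. For subsequential functions, the target is Choffrut's minimal earliest transducer [6]. It is learned by the OSTIA algorithm, in the version of Oncina and Varó [14], when an automaton for the domain is given.

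Rational functions also require a look-ahead automaton [7]. Boiret, Lemay and Niehren [5] introduced the diagonal-minimal normal form for transducers with look-ahead, and showed that it is learnable (see also [4]). Their proof treats the two machines separately. The look-ahead comes from a procedure LA that merges suffixes with few output differences, and is justified through the canonical look-ahead of Reutenauer and Schützenberger [15]. The transducer comes from OSTIA and its convergence theorem. Each phase has its own kind of characteristic sample, and the bound on the length of the examples for the first phase is only sketched.

In this paper we observe that the second phase is an instance of the first. Two prefixes lead to the same state of the minimal transducer exactly when their mirror images pass the merging test of LA with threshold 1. So both machines can be built by LA, and it suffices to show that any run of LA can be reproduced from a small sample. This follows from one short pumping argument in the free group. We need neither OSTIA, nor the canonical look-ahead, nor a comparison between normal forms. No external theorem is used, and our bounds count the total length of the examples.

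The procedure LA, its test and the diagonal order come from [5], since they define the normal form. Lemma 2 and fact (F3) below are variants of the first two lemmas of that paper, and are proved here. Comparing two runs by a delay in the free group is classical [2], as is determinization with delays [1]. Descriptions of Choffrut's congruence without longest common prefixes appear in [8,13], and outputs are read off common prefixes of examples in [12]. Obtaining a characteristic sample by recording an ideal run is a standard idea [3,10]. Our contribution is the reduction of both phases to one, and the pumping lemma that serves them.

**Outline.** Section 2 recalls transducers and proves the mirror lemma. Sections 3 and 4 define look-aheads and the normal form. The algorithm is given in Section 5 and its characteristic samples in Section 6.

## 2 Rational Functions

A *transducer* $T$ is a finite automaton whose rules $q\xrightarrow{a/w}q'$ read a letter and write a word over an output alphabet $\Delta$. Initial and final states also carry an output word each. An *initial run* is a run that starts in an initial state. The transducer *defines* a partial function $f$ if it accepts exactly $dom(f)$ and every accepting run on $u$ writes $f(u)$. Such functions are called *rational*. A DT is a transducer whose underlying automaton is deterministic.

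The size $|T|$ counts input letters, states, rules and the total length of the outputs, so that $|f(u)|\le(|u|+2)|T|$. A *sample* of $f$ is a finite subset $S\subseteq f$, of size $\|S\|=\sum_{(u,w)\in S}(1+|u|+|w|)$. Samples are partial functions, so our notation for functions applies to them.

We write $u^R$ for the mirror image of a word, and set $f^R=\{(u^R,w^R)\mid (u,w)\in f\}$. Reversing the rules and outputs of a transducer for $f$, and exchanging initial and final states, gives a transducer of the same size for $f^R$.

**Differences.** We view output words as elements of the free group over $\Delta$. Whenever $uv$ and $uv'$ lie in $dom(f)$, let
$$\delta^f_{v,v'}(u)=f(uv)^{-1}f(uv'),$$
and let $\mathit{diff}_f(v,v')$ be the set of values of $\delta^f_{v,v'}$. Reducing $w^{-1}w'$ cancels the longest common prefix of $w$ and $w'$, so these are the differences of [5]. The *residuals* of a language $L$ are the sets $Lv^{-1}=\{u\mid uv\in L\}$.

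**Definition 1.** Let $dom(f)\subseteq L$ and $m\ge1$. The relation $C^m_{f,L}$ of *$m$-closeness* consists of the pairs $(v,v')$ with $Lv^{-1}=Lv'^{-1}$ and $\#\mathit{diff}_f(v,v')\le m$. We write $C^m_f$ if $L=dom(f)$.

This relation is reflexive and symmetric.

*Example 1.* Let $\tau_0(a^i)$ be $a^i$ for even $i$ and $\varepsilon$ for odd $i$. Then $\mathit{diff}_{\tau_0}(\varepsilon,aa)=\{\varepsilon,aa\}$, so $\varepsilon$ and $aa$ are 2-close but not 1-close. The set $\mathit{diff}_{\tau_0}(\varepsilon,a)$ is infinite.

**Earliest transducers.** Let $\sigma$ be a partial function with nonempty domain. A word $x$ is *live* if it is a prefix of a word of $dom(\sigma)$. In that case, let $\pi_\sigma(x)$ be the longest common prefix of all the words $\sigma(xy)$, and put $\sigma_x(y)=\pi_\sigma(x)^{-1}\sigma(xy)$. Otherwise let $\sigma_x$ be the empty function. We write $x\equiv_\sigma x'$ if $\sigma_x=\sigma_{x'}$.

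If $b$ is a letter and $xb$ is live, then $o=\pi_\sigma(x)^{-1}\pi_\sigma(xb)$ is the longest common prefix of the words $\sigma_x(by)$, and $\sigma_{xb}(y)=o^{-1}\sigma_x(by)$. Both depend only on $\sigma_x$ and $b$, so $\equiv_\sigma$ is a right congruence. If its index is finite, the classes of live words are the states of a DT $M_\sigma$ with
$$
\begin{array}{l}
\text{initial state }[\varepsilon]\text{ with output }\pi_\sigma(\varepsilon),\\
\text{rules from }[x]\text{ to }[xb]\text{ reading }b\text{ with output }\pi_\sigma(x)^{-1}\pi_\sigma(xb),\\
\text{final states }[x],\text{ for }x\in dom(\sigma),\text{ with output }\pi_\sigma(x)^{-1}\sigma(x).
\end{array}\tag{1}
$$
The outputs telescope, so state $[x]$ computes $\sigma_x$ and $M_\sigma$ defines $\sigma$. In any DT for $\sigma$, words that reach the same state are equivalent, so $M_\sigma$ has the fewest states. It is Choffrut's *minimal earliest* DT [6].

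In [5] there is no initial output. It is pushed into the initial state instead, after duplicating that state if necessary. The two conventions translate into each other in polynomial time.

**Lemma 1 (Mirror lemma).** *The following are equivalent:*

1. $x\equiv_\sigma x'$;
2. *$xy$ and $x'y$ lie in $dom(\sigma)$ for the same words $y$, and $\sigma(x'y)\sigma(xy)^{-1}$ is the same for all these $y$;*
3. $(x^R,x'^R)\in C^1_{\sigma^R}$.

*Proof.* Mirroring extends to a bijection of the free group that reverses products. It maps $\delta^{\sigma^R}_{x^R,x'^R}(y^R)$ to $\sigma(x'y)\sigma(xy)^{-1}$, so 2 and 3 are equivalent.

For the equivalence of 1 and 2 we may assume that both words are live. If 1 holds, the quotient in 2 is always $\pi_\sigma(x')\pi_\sigma(x)^{-1}$. If 2 holds, let $\alpha'\alpha^{-1}$ be the reduced form of the quotient, with $\alpha,\alpha'\in\Delta^*$. Reduction only cancels a common suffix, so $\sigma(xy)=\alpha s_y$ and $\sigma(x'y)=\alpha's_y$ for some words $s_y$. Let $s$ be their longest common prefix. Then $\sigma_x(y)=s^{-1}s_y=\sigma_{x'}(y)$. □

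## 3 Transducers with Look-Ahead

From now on we fix a DFA $D$ over $\Sigma$ with language $L$, leaving aside the trivial case $L=\emptyset$. The target $\tau$ is a rational function with domain $L$.

A *look-ahead* $A$ is a complete DFA that reads from right to left. We write $A(v)$ for the state reached on $v$, and $a\circ p$ for the successor of state $p$ by $a$, so that $A(av)=a\circ A(v)$. The *annotation* $[\![A]\!](a_1\cdots a_j)$ replaces each letter $a_i$ by $(a_i,A(a_i\cdots a_j))$. A $\mathrm{DT}_\ell$ is a pair $N=\langle A,M\rangle$, where $M$ is a DT over annotated letters. It maps $u$ to the output of $M$ on $[\![A]\!](u)$, and has size $|N|=|A|+|M|$.

We denote by $\tau_A$, $S_A$ and $L_A$ the results of annotating all input words in $\tau$, $S$ and $L$. The language $L_A$ has a complete DFA $D_A$ of size polynomial in $|A|$. It runs $D$ and remembers the last letter $(a,p)$. It checks that $p=a\circ p'$ when the next letter is $(a',p')$, and that $p=A(a)$ at the end of the word.

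We next give a sufficient condition for closeness. For a transducer $T$, let $Acc_T(v)$ be the set of states from which $v$ is accepted.

**Lemma 2.** *Let $T$ define $\tau$ with at most $n$ states. If $Acc_T(v)=Acc_T(v')$, then $(v,v')\in C^n_\tau$.*

*Proof.* We have $uv\in L$ if and only if some initial run on $u$ ends in $Acc_T(v)$. Hence $Lv^{-1}=Lv'^{-1}$. For each $q\in Acc_T(v)$, fix outputs $\beta_q$ and $\beta'_q$ with which $v$ and $v'$ are accepted from $q$. If an initial run on $u$ ends in $q$, then $\delta^\tau_{v,v'}(u)=\beta_q^{-1}\beta'_q$. So there are at most $n$ differences. □

**Lemma 3.** *Let $N=\langle A,M\rangle$ define $\tau$, where $A$ has $k$ states and $M$ has $n$ states. Then $\tau$ has a transducer $T$ with at most $kn$ states and size polynomial in $|N|$, such that $Acc_T(v)$ depends only on $A(v)$ and $Lv^{-1}$.*

*Proof.* The transducer guesses the look-ahead state of the unread suffix. It has a rule $(a\circ p,q)\xrightarrow{a/w}(p,q')$ whenever $M$ has the rule $q\xrightarrow{(a,\,a\circ p)/w}q'$. A state $(p,q)$ is initial if $q$ is initial. It is final if $q$ is final and $p=A(\varepsilon)$. Initial and final outputs are those of $M$, and unreachable states are deleted.

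The initial runs on $u$ that end with first component $A(v)$ correspond exactly to the initial runs of $M$ on the first $|u|$ letters of $[\![A]\!](uv)$. Taking $v=\varepsilon$ shows that $T$ defines $\tau$. Since $M$ is deterministic, a state $(p,q)$ reached by $u$ accepts $v$ if and only if $p=A(v)$ and $u\in Lv^{-1}$. □

## 4 Building the Look-Ahead Automaton

Fig. 1 shows the procedure LA of [5]. It receives a reflexive and symmetric relation $C$ on the words over some ordered alphabet, and a bound $l\ge1$ that may be $\infty$.

```
fun LA(C, l)
1: Q := the list [ε]
2: for each v in Q, including the words appended on the way,
       and for each letter a, in order:
3:     if (av, v') ∈ C for some v' in Q then a∘v := the first such v'
4:     else append av to Q and set a∘v := av
5:     if Q has more than l elements then fail
6: return the look-ahead with states Q, initial state ε, transitions ∘
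```
**Fig. 1.** Building an automaton from a relation.

We use only three facts about it.

- **(F1)** Distinct states are unrelated by $C$. So if all words can be divided into $t$ groups of pairwise related words, at most $t$ states are created, and LA succeeds for $l\ge t$.
- **(F2)** The list $Q$ is closed under suffixes. So LA makes at most $l^2$ tests per letter of the alphabet, all on words of length at most $l$.
- **(F3)** If LA returns $A$ and $C$ is contained in a left congruence $\approx$, then $A(v)\approx v$ for all $v$. Indeed, by induction, $A(av)=a\circ A(v)\approx aA(v)\approx av$.

The *diagonal order* sorts the pairs $(m,l)$ of positive integers by $m+l$ and then by $m$.

**Definition 2 ([5]).** Let $A$ be the result of the first successful call $\mathrm{LA}(C^m_\tau,l)$ in diagonal order. The *diagonal* $\mathrm{DT}_\ell$ of $\tau$, or its diagonal-minimal normal form, is $\langle A,M_{\tau_A}\rangle$.

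*Example 2.* For $\tau_0$, every call with $m=1$ or $l=1$ fails. The call for $(2,2)$ returns the look-ahead with states $\varepsilon$ and $a$, which computes the parity of the length.

The next proposition only serves to show that Definition 2 applies to every rational function. It also follows from [15], but a direct proof is short.

**Proposition 1.** *Every rational function $\tau$ has a diagonal $\mathrm{DT}_\ell$.*

*Proof.* Let $T$ define $\tau$ with $n$ states. By Lemma 2 and (F1), the call for $(n,2^n)$ succeeds, so $A$ exists. We must show that $\equiv_\sigma$ has finite index, where $\sigma=\tau_A$.

Write $v\approx v'$ if $(v,v')\in C^m_\tau$ for some $m$. This is a left congruence, because words with equal residuals satisfy $\delta^\tau_{v,v''}(u)=\delta^\tau_{v,v'}(u)\,\delta^\tau_{v',v''}(u)$ and $\delta^\tau_{av,av'}(u)=\delta^\tau_{v,v'}(ua)$. By (F3), $A(v)\approx v$ for all $v$.

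The product of $T$ and $D_A$ defines $\sigma$. Delete its states that accept no word. For each remaining state $q$, fix a word accepted from $q$. Let $\beta_q$ be its output and $z_q$ its underlying word over $\Sigma$.

Consider a nonempty live word $x$, with underlying word $ua$ and last letter $(a,p)$. For some $z$ we have $uaz\in L$ and $p=A(az)\approx az$. Hence $c(x)=\tau(up)$ is defined. Let
$$K(x)=\{(q,\;c(x)^{-1}\alpha)\mid\text{an initial run on }x\text{ writes }\alpha\text{ and ends in }q\}.$$
If $(q,g)\in K(x)$, then $p=A(az_q)$, and $g\beta_q=\tau(up)^{-1}\tau(uaz_q)$ lies in the finite set $\mathit{diff}_\tau(A(az_q),az_q)$. So only finitely many sets $K(x)$ occur. Moreover, $K(x)$ determines the partial function $y\mapsto c(x)^{-1}\sigma(xy)$. Thus $K(x)=K(x')$ implies condition 2 of Lemma 1, and so $x\equiv_\sigma x'$. □

## 5 The Learning Algorithm

The learner is given in Fig. 2. Its first line is the search of [5]. The remaining lines replace OSTIA by a second call of LA.

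```
fun MLEARN_D(S)
1: A := the first successful LA(C^m_{S,L}, l), for (m,l) in diagonal order
2: B := LA(C^1_{S',L'}, ∞), where S' = (S_A)^R and L' = (L_A)^R
3: M := the automaton whose states are the prefixes x of words of L_A
        such that x^R is a state of B, with initial state ε,
        final states x ∈ L_A, and rules x --b--> (b∘x^R)^R taken from B
4: give M the outputs (1), computed from S_A in place of σ
5: if all outputs are defined and ⟨A,M⟩ agrees with S then return ⟨A,M⟩
6: else return a tree-shaped DT for S, with a one-state look-ahead
```
**Fig. 2.** Learning a rational function with domain $L$.

**Lemma 4.** *On every sample $S$ with inputs in $L$, $\mathrm{MLEARN}_D$ returns a $\mathrm{DT}_\ell$ that agrees with $S$, in time polynomial in $\|S\|$.*

*Proof.* Two words have the same residual of $L$ if and only if they are accepted from the same reachable states of $D$. So the number $r$ of residuals is a constant, and closeness on $S$ can be tested in polynomial time.

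At most $\|S\|$ words are suffixes of inputs of $S$. Any other word has an empty set of differences with every word, and is therefore close to all words with its residual. By (F1), no call in line 1 creates more than $\|S\|+r$ states. So the search stops at the pair $(1,\|S\|+r)$ at the latest.

Likewise, $x^R$ and $x'^R$ have the same residual of $L'$ if and only if $x$ and $x'$ reach equivalent states of $D_A$. This can be tested in polynomial time, and line 2 creates at most $\|S\|+|D_A|$ states. By (F2), both lines take polynomial time. The other lines clearly do too, and they enforce agreement with $S$. □

## 6 Characteristic Samples

A sample can miss differences but cannot create any. So examples are needed only for the tests of LA that have a negative answer. We first show that short examples suffice.

**Lemma 5 (Short witnesses).** *Let $f$ be defined by a transducer with $n$ states, let $\delta=\delta^f_{v,v'}$, and let $G$ be a set of at most $m$ group elements. If $\delta$ takes a value outside $G$, then it does so on a word of length less than $(m+1)n^2$.*

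*Proof.* Let $u$ be a shortest word on which $\delta$ takes a value outside $G$, and fix accepting runs on $uv$ and $uv'$. Suppose that $|u|\ge(m+1)n^2$. Then $u$ has $m+2$ prefixes $u_0,\dots,u_{m+1}$, of increasing length, after which the two runs are in one and the same pair of states. Write $u=u_jz_j$. Let $\alpha_j,\alpha'_j$ be the outputs of the two runs up to the end of $u_j$, and let $\beta_j,\beta'_j$ be their remaining outputs. Splicing the runs gives, for all $i$ and $j$,
$$\delta(u_iz_j)=\beta_j^{-1}\,g_i\,\beta'_j,\qquad\text{where }g_i=\alpha_i^{-1}\alpha'_i .$$
The $m+1$ words $u_0z_{m+1},\dots,u_mz_{m+1}$ are shorter than $u$, so their values lie in $G$. Two of these values coincide, which gives $g_i=g_j$ for some $i<j$. But then $\delta(u_iz_j)=\delta(u_jz_j)=\delta(u)$, although $u_iz_j$ is shorter than $u$. This is a contradiction. □

The bound has to depend on $m$: in Example 1, exhibiting $m+1$ differences between $\varepsilon$ and $a$ requires a prefix of length at least $m$.

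**Lemma 6 (Replay).** *Let $T$ define $f$, and let $m,l$ be positive integers. There is a sample $W\subseteq f$, of size polynomial in $|T|+m+l$, such that for every sample $S$ with $W\subseteq S\subseteq f$, the calls $\mathrm{LA}(C^m_{S,dom(f)},l)$ and $\mathrm{LA}(C^m_f,l)$ have the same run.*

*Proof.* Let $n$ be the number of states of $T$. Consider each pair $(v,v')$ tested by $\mathrm{LA}(C^m_f,l)$ for which $\#\mathit{diff}_f(v,v')>m$. Apply Lemma 5 repeatedly, with $G$ the set of differences found so far. This yields $m+1$ words $u$ of length less than $(m+1)n^2$ with distinct values $\delta^f_{v,v'}(u)$. Put the examples for $uv$ and $uv'$ into $W$. By (F2), $W$ has at most $2(m+1)l^2|T|$ examples, with inputs shorter than $(m+1)n^2+l$. So its size is polynomial.

Now let $W\subseteq S\subseteq f$. A tested pair with more than $m$ differences in $f$ has more than $m$ in $S$, since $W\subseteq S$. A pair with at most $m$ differences in $f$ has at most $m$ in $S$, since $S\subseteq f$. The condition on residuals does not involve $S$. So each successive test receives the same answer in both calls. □

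We can now prove the main theorem of [5].

**Theorem 1.** *For every DFA $D$, the rational functions with domain $L(D)$, represented by their diagonal $\mathrm{DT}_\ell$, are identifiable from polynomial time and data.*

*Precisely, $\mathrm{MLEARN}_D$ runs in polynomial time and agrees with its input sample. If $\tau$ has domain $L(D)$ and diagonal $\mathrm{DT}_\ell$ $N$, there is a sample $W\subseteq\tau$ of size polynomial in $|N|$ such that $\mathrm{MLEARN}_D(S)=N$, up to renaming of states, for all samples $S$ with $W\subseteq S\subseteq\tau$.*

*Proof.* Running time and agreement are given by Lemma 4. Let $N=\langle A,M_\sigma\rangle$ with $\sigma=\tau_A$, where $A$ has $k$ states and $M_\sigma$ has $n$ states. We build $W$ in three steps. Examples of $\sigma$ and $\sigma^R$ are entered into $W$ by undoing the annotation and the mirroring.

*Step 1: the look-ahead.* Let $T$ be the transducer that Lemma 3 gives for $N$. Having the same residual is a left congruence, so by (F3) the state $A(v)$ determines $Lv^{-1}$. Hence $Acc_T(v)$ takes at most $k$ values. By Lemma 2 and (F1), the call $\mathrm{LA}(C^{kn}_\tau,k)$ succeeds. The search of Definition 2 therefore visits only pairs with $m+l\le kn+k$. For each of them, put into $W$ the sample of Lemma 6 for $T$, $m$ and $l$. Then line 1 returns $A$.

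*Step 2: the states and rules.* By Lemma 1, $C^1_{\sigma^R}$ is the mirror image of $\equiv_\sigma$. It is thus a left congruence with at most $n+1$ classes. By (F1) and (F3), $\mathrm{LA}(C^1_{\sigma^R},n+1)$ succeeds with exactly one state $x^R$ in each class, and $(b\circ x^R)^R\equiv_\sigma xb$ for every letter $b$. Put into $W$ the sample of Lemma 6 for the reversal of $M_\sigma$, with $m=1$ and $l=n+1$. Raising $l$ does not change a successful run, so line 2 performs this very run. Line 3 then yields the states and rules of $M_\sigma$, with each state represented by a word of length at most $n$.

*Step 3: the outputs.* Let $x$ be a live word that is a representative, or a representative followed by one letter. If $x\in L_A$, put its example into $W$.

The values of $\sigma_x$ have no common nonempty prefix. So there are words $y_1,y_2$, possibly equal, such that $\sigma_x(y_1)$ and $\sigma_x(y_2)$ have none. In the run of $M_\sigma$ from $[x]$ on $y_i$, remove the loops before the first rule with nonempty output, and the loops after it. If there is no such rule, remove all loops. This preserves the first letter of the output, or its emptiness, so we may assume $|y_i|<2n$.

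Put the examples for $xy_1$ and $xy_2$ into $W$. The longest common prefix of their outputs is $\pi_\sigma(x)$, which is a prefix of every $\sigma(xy)$. Hence $\pi_{S_A}(x)=\pi_\sigma(x)$, and line 4 computes the outputs of $M_\sigma$.

Each step adds polynomially many examples of polynomial length, and line 5 returns $N$. □

*Remark.* The argument also covers the original learner $\mathrm{LEARN}_D$ of [5], which consists of line 1 followed by OSTIA on $S_A$ with domain $D_A$. For that learner, keep Step 1 and the time bound for line 1. Replace Steps 2 and 3 by the theorem of Oncina and Varó [14], as it is used in [5]: given a DFA for the domain of a subsequential function, OSTIA runs in polynomial time, and returns the minimal earliest DT on all samples that contain a certain sample of size polynomial in that DT and the DFA.

**Conclusion and Future Work.** Both components of the diagonal normal form are produced by one procedure, and their states and rules are learned through one replay lemma. As in [5], the sample is polynomial in the diagonal $\mathrm{DT}_\ell$. We do not settle whether a learner that returns a $\mathrm{DT}_\ell$ can do with data polynomial in the smallest $\mathrm{DT}_\ell$ of the target. An extension to trees would need a substitute for mirroring.
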